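\documentclass[prx,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\declaretheorem[name=Theorem]{thm}

\begin{document}

\title{Oracular information and the memory cost of approximate causality\\ in finitely-correlated quantum sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much must the environment of a quantum generator learn about the outputs still to come? A model of a quantum space series is causal if its discarded junk says nothing further about the future once the past outputs have been sharply measured. The only memoryful series with finite-dimensional, primitive causal models are known to be pure matrix product states. We determine by how much causality must fail for mixed series, and what it costs to postpone the failure. Consider a stationary series with a finite-dimensional, primitive model, entropy rate $h_q$ and excess entropy $E_q$, and evaluate the leak to the junk in the worst case over collective measurements of the past. The infimum of this leak over finite-dimensional stationary models is zero if $h_q=0$, and exactly $E_q$ if $h_q>0$. Arbitrarily weak depolarising noise thus exposes the whole past-future mutual information. For $h_q>0$ and $0<\delta<E_q$, the least memory entropy that holds the leak to $\delta$ on all windows of up to $n$ timesteps is $\frac12(1-\delta/E_q)nh_q+o(n)$. Exact causality on the same windows costs at least $nh_q$, twice the limiting cost of approximate causality.
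\end{abstract}
\maketitle

\section{Introduction}

A machine that generates a noisy sequence has to dispose of entropy. Can it do so without disclosing what it will do next?

Classically, it can. Computational mechanics~\cite{shalizi} measures the predictive information that a model holds beyond the observed past by its \emph{oracular information}~\cite{crutchfield}. This vanishes for the $\varepsilon$-machine, whatever the entropy rate of the process.

Elliott~\cite{elliott} recently extended computational mechanics to \emph{quantum space series}, stationary chains of quantum outputs emitted by a persistent memory. There, a model is causal if the junk it discards is independent of the future after every sharp measurement of the past. This requirement is very restrictive. A memoryful series has a finite-dimensional, primitive causal model only if it is a pure matrix product state, in which case its entropy rate vanishes and its minimal memory entropy $C_q$ is half its excess entropy $E_q$. Every finite, primitive generator of a memoryful series with positive entropy rate therefore leaks something. The argument is algebraic and gives no size for the leak. In particular, it leaves open whether a slightly noisy series has a nearly causal model.

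Two other recent works are close to this question. Berk, Thompson and Gu~\cite{berk} define oracular information for models of process tensors through a purification of the conditional memory state, for observers who keep no quantum memory between timesteps, and characterise when it vanishes. Chang, Berk and Gu~\cite{chang} show that every stationary model needs memory entropy at least $E_q/2$. We follow Ref.~\cite{elliott} in considering the junk actually emitted and in allowing collective measurements. We ask for the least leak that any model can achieve, and for the memory needed to achieve less over a limited time.

We answer both questions for all series with a finite-dimensional, primitive model. First, the irreducible leak is zero when the entropy rate $h_q$ vanishes and is exactly $E_q$ otherwise. Second, when $h_q,E_q>0$, the optimal leak $\delta\in(0,E_q)$ over windows of up to $n$ timesteps and the memory entropy $C$ obey the linear law
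\begin{equation}
\frac{\delta}{E_q}+\frac{2C}{nh_q}=1+o(1)\qquad(n\to\infty).
\end{equation}
Both the slope and the intercept of the block entropy $S(\rho_{0:n})\approx nh_q+E_q$ thereby acquire operational meanings for causal generation.

The proofs draw on quantum Shannon theory. That a random measurement can pass correlations to a purifying party is the idea behind entanglement of assistance and state merging~\cite{svw,how}. Our optimal models use approximate quantum encryption~\cite{hlsw,as}, together with the fact that a maximally mixed qubit can supply two bits of randomness, as in catalytic dephasing~\cite{boes}. What we add is a converse that holds uniformly over stationary models of growing size, and a stationary generator that meets it.

Sec.~\ref{sec:framework} fixes notation. Sec.~\ref{sec:main} defines the leak and states the results, Sec.~\ref{sec:examples} evaluates them for two series, and Sec.~\ref{sec:discussion} discusses their scope. The two theorems are proved in the Appendices.

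\section{Framework}
\label{sec:framework}

We use the setting of Ref.~\cite{elliott}, with logarithms in base 2. A quantum space series is a stationary state of a chain of $d$-dimensional outputs, with $L$-site marginals $\rho_{0:L}$. Its entropy rate is $h_q=\lim_L S(\rho_{0:L})/L$. Its excess entropy $E_q$ is the increasing limit of $S(\rho_{0:L})-Lh_q$, and equals the supremum of the mutual information between adjacent finite blocks~\cite{elliott}. The series is \emph{memoryful} if it is not independent and identically distributed, or equivalently if $E_q>0$.

A \emph{model} $\mathcal M$ consists of a finite-dimensional memory $\sy M$, an isometry from $\sy M$ to memory, output and finite-dimensional junk, and a state $\sigma_\pi$ fixed by the induced memory channel $\Phi$. Started in $\sigma_\pi$, it must reproduce every $\rho_{0:L}$. The series is thus a finitely-correlated state~\cite{fnw}. A model is \emph{primitive} if $\sigma_\pi$ has full rank and $\Phi^t(\sigma)\to\sigma_\pi$ for every state $\sigma$. Given this convergence, full rank can be arranged by restricting the memory to the support of $\sigma_\pi$, which is invariant.

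\emph{Throughout, the series is assumed to have at least one primitive model.} We fix one and call it the reference model. Other models need not be primitive.

Purify $\sigma_\pi$ by a system $\sy R$ and run a model for $t$ timesteps. This gives a pure state of $\sy R$, the outputs $\sy P$, the junk $\sy E$ and the final memory $\sy M$. We write $\sy K=\sy{RM}$, so that $S(\sy K)\le2S(\sigma_\pi)$, and $\sy F$ for the next $L$ outputs. Every model satisfies
\begin{equation}
\label{eq:entropies}
th_q\le S(\sy P)\le th_q+E_q,\qquad S(\sy E)\ge th_q.
\end{equation}
For the last bound, $|S(\sy E)-S(\sy P)|\le S(\sy K)$ shows that the junk also has entropy rate $h_q$~\cite{elliott}, and by subadditivity this rate is the infimum of $S(\sy E)/t$.

For a primitive model, we use two further sequences:
\begin{align}
\mu_j&:=I(\sy R;\text{memory after $j$ timesteps}),\nonumber\\
a_j&:=I(\sy R;\text{first $j$ outputs}).
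\end{align}
Primitivity gives $\mu_j\to0$, while $a_j$ increases to a limit $a_\infty\le2S(\sigma_\pi)$. Everything emitted before a given time can be obtained by a channel from a purification of the memory at that time. Hence emissions separated by a gap of $j$ timesteps have mutual information at most $\mu_j$. In particular, the output and junk chains of the reference model are mixing, and so ergodic.

\section{Oracular Information of Quantum Space Series}
\label{sec:main}

\subsection{Formalism}

Let $\sy Y$ be the classical record of a sharp (rank-one projective) measurement of $\sy P$, which may act collectively on all $t$ outputs.

\begin{Def}
The oracular information, or leak, of a model up to horizon $n$ is
\begin{equation}
\zeta_n(\mathcal M):=\sup I(\sy F;\sy E|\sy Y),
\end{equation}
where the supremum is over $t\le n$, all $L$, and all sharp measurements of $\sy P$. Its total leak is $\zeta(\mathcal M):=\sup_n\zeta_n(\mathcal M)$.
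\end{Def}

The quantity $I(\sy F;\sy E|\sy Y)$ vanishes exactly when every possible outcome leaves $\sy{FE}$ in a product state. A model is therefore causal in the sense of Ref.~\cite{elliott} if and only if $\zeta(\mathcal M)=0$. As in that definition, $\sy E$ is the junk emitted during the measured window.

\begin{Def}
The irreducible oracular information of a series is $\zeta_q:=\inf_{\mathcal M}\zeta(\mathcal M)$. Its statistical and topological complexities at horizon $n$ and tolerance $\delta$ are
\begin{align}
C_q(n,\delta)&:=\inf\{S(\sigma_\pi):\zeta_n(\mathcal M)\le\delta\},\nonumber\\
D_q(n,\delta)&:=\inf\{\log\mathrm{rank}\,\sigma_\pi:\zeta_n(\mathcal M)\le\delta\}.
\end{align}
\end{Def}

\subsection{The Irreducible Leak}

The case of zero entropy rate is essentially known~\cite{fnw2,elliott}. We include a short proof.

\begin{prop}
\label{prop:zero}
If $h_q=0$, every primitive model is causal.
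\end{prop}
\begin{proof}
Take $m$ windows of length $t$, separated by gaps of length $g$. The mutual information between their outputs and their junk is at most twice the entropy of an output block containing them all, and hence at most $2E_q$. As $g\to\infty$, it tends to $mI(\sy P;\sy E)$. Since $m$ is arbitrary, $I(\sy P;\sy E)=0$ for every $t$. Applying this to a window of length $t+L$ shows that $\sy E$ is independent of $\sy{PF}$.
\end{proof}

When $h_q>0$, a model can reduce its leak by waiting before it discards anything. Let $\mathcal M^{[k]}$ be obtained from $\mathcal M$ by holding each piece of junk in memory for $k$ timesteps.

\begin{prop}
\label{prop:delay}
If $\mathcal M$ is primitive, then so is $\mathcal M^{[k]}$, and $\zeta(\mathcal M^{[k]})\le E_q+a_\infty-a_k$.
\end{prop}
\begin{proof}
After $t\ge k$ timesteps, the enlarged memory is the image of $\Phi^{t-k}(\sigma)$ under a fixed channel, which gives primitivity. Run $\mathcal M$ stationarily from time $-k$, and let $\sy Q$ be the $k$ outputs preceding $\sy F$. The junk $\sy E$ released by $\mathcal M^{[k]}$, and the part of $\sy P$ outside $\sy Q$, were all produced before $\sy Q$. They can thus be obtained from a purification $\sy R'$ of the memory of $\mathcal M$ at the start of $\sy Q$. Hence
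\begin{align}
I(\sy F;\sy E|\sy Y)&\le I(\sy F;\sy{PE})\le I(\sy F;\sy R'\sy Q)\nonumber\\
&=I(\sy F;\sy Q)+a_{k+L}-a_k,
\end{align}
and $I(\sy F;\sy Q)\le E_q$.
\end{proof}

Our first theorem shows that no other strategy does better.

\begin{restatable}{thm}{thmleak}
\label{thm:leak}
Consider a stationary quantum space series with a finite-dimensional, primitive model. If $h_q=0$, then $\zeta_q=0$. If $h_q>0$, then
\begin{equation*}
\zeta_q=E_q.
\end{equation*}
In the latter case, every finite-dimensional stationary model leaks at least $E_q$, and primitive models approach this value.
\end{restatable}

The proof is in Appendix~\ref{app:converse}. A long block of outputs has more entropy than the memory can purify, so it must be entangled with the junk. The observer can use this entanglement to teleport the most recent outputs into the junk. The whole procedure is a single sharp measurement, and its record says almost nothing about the future.

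The same mechanism determines the leak of each individual primitive model.

\begin{prop}
\label{prop:model}
If $h_q>0$ and $\mathcal M$ is primitive, then $\zeta(\mathcal M)=a_\infty$.
\end{prop}
\begin{proof}
Since $\sy{RPE}$ purifies the memory, $I(\sy F;\sy E|\sy Y)\le I(\sy F;\sy{RPE})=a_L$. For the reverse bound, dilate the generation of $\sy F$ to an isometry $\sy M\to\sy{FG}$. The state of $\sy{RPEFG}$ is pure, as is that of $\sy{REFG}$ given $\sy Y$. Duality of conditional entropy then gives
\begin{align}
I(\sy F;\sy{PE})-I(\sy F;\sy E|\sy Y)&=I(\sy F;\sy Y)+I(\sy F;\sy Y|\sy{RG})\nonumber\\
&\le2I(\sy Y;\sy K),
\end{align}
and also $I(\sy F;\sy{PE})=a_L-I(\sy F;\sy R|\sy G)\ge a_L-\mu_t$. By Lemma~\ref{lem:random} in Appendix~\ref{app:tools}, with $N=1$ and $\sy Z=\sy K$, there are measurements for which $I(\sy Y;\sy K)\to0$ as $t\to\infty$. Finally, let $L\to\infty$.
\end{proof}

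It also follows that causality is unstable under noise.

\begin{Cor}
\label{cor:noise}
Take a memoryful series with a primitive causal model and statistical complexity $C_q$. Replace each output independently by the maximally mixed state with probability $p$. Then $\zeta_q=0$ at $p=0$, whereas $\zeta_q\to2C_q$ as $p\to0^+$.
\end{Cor}
\begin{proof}
The noisy series has a model with the same memory channel, and $h_q\ge p\log d$ by concavity of entropy. Thus $\zeta_q=E_q(p)$ for $p>0$. Data processing gives $E_q(p)\le E_q(0)$. As a supremum of continuous functions, $E_q(p)$ is lower semicontinuous. It therefore tends to $E_q(0)$, which equals $2C_q$ by Proposition 6 of Ref.~\cite{elliott}.
\end{proof}

\subsection{Structural Complexity at a Finite Horizon}

Although a finite memory cannot prevent the leak, it can postpone it. Our second theorem gives the exact asymptotic cost.

\begin{restatable}{thm}{thmcost}
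\label{thm:cost}
Consider a memoryful stationary quantum space series with a finite-dimensional, primitive model and $h_q>0$. For every $0<\delta<E_q$,
\begin{equation*}
\lim_{n\to\infty}\frac{C_q(n,\delta)}{n}=\frac{h_q}{2}\left(1-\frac{\delta}{E_q}\right).
\end{equation*}
Moreover, $D_q(n,\delta)\le nh_q/2+o(n)$. Both statements also hold if only primitive models are allowed.
\end{restatable}

The lower bound is proved in Appendix~\ref{app:converse} and the upper bounds in Appendix~\ref{app:construction}. Since $C_q(n,\delta)\le D_q(n,\delta)$, both complexities grow at rate $h_q/2$ in the limit of small tolerance. To leading order, the memory cost is then half the block entropy, $S(\rho_{0:n})/2$. This is the counterpart for mixed series of the identity $C_q=\lim_nS(\rho_{0:n})/2$ for pure ones~\cite{elliott}.

Simply storing the junk for $n$ timesteps would cost $nh_q$. The optimal model instead encrypts the junk and discards it promptly, using each qubit of its key once in each of two conjugate bases. The encryption is approximate, and the saving is impossible when the tolerance is exactly zero.

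\begin{prop}
\label{prop:exact}
For a memoryful series, $C_q(n,0)\ge nh_q$ for all $n\ge1$. If some model satisfies $\Phi^g(\sigma)=\sigma_\pi$ for a finite $g$ and all states $\sigma$, then $C_q(n,0)=nh_q+O(1)$.
\end{prop}
\begin{proof}
Suppose $\zeta_n(\mathcal M)=0$ and take $t=n$. Lemma 1 of Ref.~\cite{elliott} states that if every sharp measurement of $\sy P$ leaves $\sy{FE}$ in a product state, then $\sy F$ is independent of $\sy{PE}$ or $\sy E$ is independent of $\sy{PF}$. For large $L$, the last output of $\sy P$ is correlated with $\sy F$, as otherwise induction would make the series memoryless. Thus $\sy E$ is independent of $\sy P$, and Eq.~\eqref{eq:entropies} gives
\begin{equation}
2S(\sigma_\pi)\ge S(\sy K)=S(\sy P)+S(\sy E)\ge2nh_q.
\end{equation}
For the second claim, delay the junk of the given model by $n+g$ timesteps. Junk released during $[0,n)$ was then produced before time $-g$, so it is independent of $\sy{PF}$. The enlarged memory has entropy at most $S(\rho_{0:n+g})+3S(\sigma_\pi)=nh_q+O(1)$.
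\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Noisy cluster chain}

Let the memory be one qubit. At each timestep, prepare a new qubit in $\ket+$ and apply a controlled-$Z$ gate between the two. Keep the new qubit, and output the old one after a phase flip of probability $0<p<1/2$ that is recorded in the junk. Here $\Phi^2(\sigma)=\mathbb I/2$ for all states $\sigma$.

Undoing the gates inside an output block leaves independent qubits. The two end qubits are maximally mixed, and each of the others has the binary entropy $H(p)$. Hence $S(\rho_{0:L})=2+(L-2)H(p)$ for $L\ge2$, and
\begin{equation}
h_q=H(p),\qquad\zeta_q=E_q=2-2H(p).
\end{equation}
The irreducible leak grows as the noise weakens. It is about $1.84$ bits at $p=0.01$, although it is zero at $p=0$.

Undoing the gates also gives $a_j=2-H(p)$ for $j\ge2$. By Proposition~\ref{prop:model}, the one-qubit model leaks $2-H(p)$. By Proposition~\ref{prop:delay}, a delay of two timesteps attains $\zeta_q$ exactly. Proposition~\ref{prop:exact} gives $C_q(n,0)=nH(p)+O(1)$, while Theorem~\ref{thm:cost} gives a rate below $H(p)/2$ at every positive tolerance.

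\subsection{Classical perturbed coin}

Consider the binary Markov chain that repeats its last symbol with probability $p\notin\{0,1/2,1\}$, written as a diagonal quantum space series. It has $h_q=H(p)$ and $E_q=1-H(p)$. Its $\varepsilon$-machine becomes a primitive model that stores the last symbol and discards a record of each transition. This model has $a_\infty=1-H(p)$, so it attains $\zeta_q$.

The $\varepsilon$-machine leaks nothing to its junk when the outputs are measured in the computational basis, and needs one bit of memory. To halve its worst-case leak up to horizon $n$, the optimal model needs $nH(p)/4+o(n)$ bits of memory entropy.

\section{Discussion}
\label{sec:discussion}

For series with finite-dimensional, primitive models, the excess entropy plays two roles. At zero entropy rate, it is twice the memory needed for causal generation~\cite{elliott}. At positive entropy rate, it is the information that every finite generator can be made to surrender to its environment. The entropy rate sets how long this can be postponed: a large memory of entropy $C$ can keep the leak small for about $2C/h_q$ timesteps. The jump in Corollary~\ref{cor:noise} arises because the horizon is taken to infinity before the noise is removed.

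Two features of the definition of causality matter here. Our lower bounds use collective measurements on long blocks, so they make no claim about observers restricted to single outputs. Our encrypting model relies on junk discarded before the window being unavailable. The delayed models of Theorem~\ref{thm:leak} do not rely on this.

Two costs remain undetermined. At fixed $\delta$, we have only placed the growth rate of $D_q(n,\delta)$ between that of $C_q(n,\delta)$ and $h_q/2$. At $\delta=0$, we have matched the lower bound $nh_q$ only when some model forgets its initial state in finitely many steps.

\appendix

\section{Tools}
\label{app:tools}

Let $\nu$ denote a maximally mixed state and $\mathcal F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1^2$ the fidelity. Besides Uhlmann's theorem, Pinsker's inequality and the gentle measurement lemma, we use four published results.

\emph{Typicality}~\cite{bkss}. For an ergodic chain with marginals $\omega_n$ and entropy rate $h$, there are projectors $\Pi_n$ of rank at most $2^{nh+o(n)}$ such that $\Tr(\Pi_n\omega_n)\to1$ and $\|\Pi_n\omega_n\Pi_n\|_\infty\le2^{-nh+o(n)}$.

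\emph{Continuity}~\cite{winter}. If $\frac12\|\omega-\omega'\|_1\le\epsilon\le1$, their conditional entropies $S(\sy A|\sy B)$ differ by at most $2\epsilon\log\dim\sy A+(1+\epsilon)H(\frac{\epsilon}{1+\epsilon})$. Thus $I(\sy A;\sy B|\sy C)$ has a modulus of continuity depending only on $\dim\sy A$.

\emph{Substate theorem}~\cite{jrs,jn}. Suppose the relative entropy of $\omega$ with respect to $\kappa$ is $\Delta<\infty$, and let $0<\epsilon<1$. There is a state $\omega'$ with $\mathcal F(\omega,\omega')\ge1-\epsilon$ and $\omega'\le(1-\epsilon)^{-1}2^{(\Delta+1)/\epsilon}\kappa$.

\emph{Decoupling}~\cite{dbwr}. Suppose $\omega_{\sy{BK}}\le\gamma\,\mathbb I_{\sy B}\otimes\kappa_{\sy K}$ for states $\omega$ and $\kappa$. Apply a Haar-random unitary $U$ to $\sy B=\sy A\otimes\sy Y_0$, where $\dim\sy A=N$, and measure $\sy Y_0$ in a fixed basis. The resulting state satisfies
\begin{equation}
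\label{eq:decouple}
\mathbb E_U\big\|\omega^U_{\sy{AY}_0\sy K}-\nu_{\sy{AY}_0}\otimes\omega_{\sy K}\big\|_1\le\sqrt{N\gamma}.
\end{equation}

\begin{Lem}
\label{lem:random}
Let $h_q>0$, and let $N$ be a fixed power of $d$. Let $\sy B$ be $n$ consecutive outputs, in any joint state $\rho$ with a system $\sy Z$ of fixed dimension. Then $\mathbb E_U\|\rho^U_{\sy{AY}_0\sy Z}-\nu_{\sy{AY}_0}\otimes\rho_{\sy Z}\|_1\to0$ as $n\to\infty$.
\end{Lem}
\begin{proof}
Project $\sy B$ with $\Pi_n$ and normalise. The resulting state $\hat\rho$ is within $o(1)$ of $\rho$ in trace norm, and $\hat\rho_{\sy{BZ}}\le(\dim\sy Z)\,\hat\rho_{\sy B}\otimes\mathbb I_{\sy Z}$. Eq.~\eqref{eq:decouple} therefore applies to $\hat\rho$ with $\gamma=(\dim\sy Z)^22^{-nh_q+o(n)}$.
\end{proof}

\section{The converse bound and proof of Theorem~\ref{thm:leak}}
\label{app:converse}

In this Appendix $h_q>0$, and $\mathcal M_n$ are models of the series, indexed by an unbounded set of horizons $n$. Their stationary states are assumed to satisfy
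\begin{equation}
\label{eq:budget}
2S(\sigma_\pi)\le\theta nh_q+o(n)
\end{equation}
for some $0\le\theta<1$. No bound is placed on their dimensions. We first show that entanglement between outputs and junk can be extracted with fidelity close to $1-\theta$.

\begin{Lem}
\label{lem:distil}
Fix $\theta'\in(\theta,1)$, a power $N$ of $d$, and an integer $c$. Let $\sy B$ be the first $n-c$ outputs of $\mathcal M_n$, $\sy E_{\sy B}$ the accompanying junk, and $\sy Z$ the next $c$ outputs. There is a unitary on $\sy B=\sy A\otimes\sy Y_0$, with $\dim\sy A=N$, and there are channels $\sy E_{\sy B}\to\hat{\sy A}$ indexed by the outcome of measuring $\sy Y_0$, after which
\begin{align}
\mathcal F(\rho_{\sy A\hat{\sy A}},\Omega)&\ge1-\theta'-o(1),\label{eq:fid}\\
\|\rho_{\sy{AY}_0\sy Z}-\nu_{\sy{AY}_0}\otimes\rho_{\sy Z}\|_1&=o(1).\label{eq:blind}
\end{align}
Here $\Omega$ is the standard maximally entangled state of Schmidt rank $N$.
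\end{Lem}
\begin{proof}
After $n-c$ timesteps the state of $\sy{BE}_{\sy B}\sy K$ is pure, so Eq.~\eqref{eq:entropies} gives
\begin{equation}
I(\sy B;\sy K)=S(\sy B)+S(\sy K)-S(\sy E_{\sy B})\le2S(\sigma_\pi)+E_q.
\end{equation}
Let $\hat\rho_{\sy{BK}}$ be the normalised state after typical projection of $\sy B$. Continuity, applied with the dimension of $\sy B$, shows that $I(\sy B;\sy K)_{\hat\rho}\le\theta nh_q+o(n)$.

Apply the substate theorem to $\hat\rho_{\sy{BK}}$ and $\hat\rho_{\sy B}\otimes\hat\rho_{\sy K}$, with $\epsilon=\theta'$. As $\|\hat\rho_{\sy B}\|_\infty\le2^{-nh_q+o(n)}$, it yields a state
\begin{equation}
\omega_{\sy{BK}}\le2^{-(1-\theta/\theta')nh_q+o(n)}\,\mathbb I_{\sy B}\otimes\hat\rho_{\sy K}
\end{equation}
with $\mathcal F(\omega_{\sy{BK}},\rho_{\sy{BK}})\ge1-\theta'-o(1)$. Enlarging $\sy E_{\sy B}$ if necessary, choose a purification of $\omega$ on it that has this same fidelity with the true pure state.

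The expected error in Eq.~\eqref{eq:decouple} for $\omega$ tends to zero. So does the expected error in Lemma~\ref{lem:random} for $\rho_{\sy{BZ}}$. Choose $U$ for which their sum tends to zero. This gives Eq.~\eqref{eq:blind}.

In the purification of $\omega$, each outcome of $\sy Y_0$ leaves $\sy{AE}_{\sy B}\sy K$ pure. On average over outcomes, the marginal on $\sy{AK}$ has fidelity $1-o(1)$ with $\nu_{\sy A}\otimes\omega_{\sy K}$. Uhlmann's theorem then provides outcome-dependent channels $\sy E_{\sy B}\to\hat{\sy A}$ that leave $\sy A\hat{\sy A}$ within $o(1)$ of $\Omega$. The entire procedure is a channel from $\sy{BE}_{\sy B}$ to $\sy A\hat{\sy A}$. Applying it to the true state gives Eq.~\eqref{eq:fid}, by monotonicity of fidelity.
\end{proof}

\begin{Lem}
\label{lem:converse}
Under Eq.~\eqref{eq:budget}, $\liminf_n\zeta_n(\mathcal M_n)\ge(1-\theta)E_q$.
\end{Lem}
\begin{proof}
Fix $\theta'\in(\theta,1)$ and $\epsilon>0$. Choose $k$ and $L$ such that adjacent output blocks $\sy Q$ and $\sy F$ of these lengths have $I(\sy Q;\sy F)\ge E_q-\epsilon$, and such that $\mu_k\le\epsilon$. Here $\mu$ belongs to the reference model. We apply it only to outputs, whose state is the same in all models.

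Next choose a large power $N_2$ of $d$ and put $N=d^kN_2$. Then choose a large integer $m$, and $g$ with $m\mu_g\le1$. None of these constants depends on $n$. Apply Lemma~\ref{lem:distil} with $c=m(g+k+L)$.

\emph{Choosing the present.} The pair $\sy A\hat{\sy A}$ may be correlated with later outputs, so we first find a place where it is almost uncorrelated with them. Inside $\sy Z$, take $m$ blocks $\sy W_i$ of length $k+L$, separated by gaps of length $g$. Then
\begin{align}
\sum_iI(\sy A\hat{\sy A};\sy W_i)&\le I(\sy A\hat{\sy A};\sy W_1\cdots\sy W_m)+\sum_iI(\sy W_{<i};\sy W_i)\nonumber\\
&\le4\log N+1.
\end{align}
By Pinsker's inequality, some block $\sy W_i=\sy{QF}$ satisfies
\begin{equation}
\label{eq:product}
\|\rho_{\sy A\hat{\sy A}\sy{QF}}-\rho_{\sy A\hat{\sy A}}\otimes\rho_{\sy{QF}}\|_1\le\xi,
\end{equation}
where $\xi=\sqrt{2(4\log N+1)/m}$. Place the present between this $\sy Q$ and $\sy F$, at a time $t\le n$. Then $\sy P=\sy{BOQ}$, where $\sy O$ comprises the intervening outputs, and $\sy E$ contains $\sy E_{\sy B}$.

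\emph{The measurement.} Write $\sy A=\sy A_1\sy A_2$, with dimensions $d^k$ and $N_2$, and split $\hat{\sy A}$ likewise. For a unitary $u$ on $\sy A$, the observer applies $U$ and then $u$. The observer measures $\sy Y_0$, $\sy A_2$ and $\sy O$ in their computational bases, and $\sy{QA}_1$ in the generalised Bell basis. For each $u$ this is a sharp measurement of $\sy P$. Call its full record $\sy Y$.

If Eq.~\eqref{eq:blind} held with no error, the outcomes on $\sy Y_0$, $\sy A_2$ and $\sy{QA}_1$ would be uniform and independent of $\sy{OF}$. By continuity, uniformly in $u$,
\begin{equation}
\label{eq:record}
I(\sy F;\sy Y)\le I(\sy F;\sy O)+o(1)\le\epsilon+o(1).
\end{equation}

\emph{Decoding from the junk.} Given $\sy{EY}$ and $u$, produce $\hat{\sy A}$ as in Lemma~\ref{lem:distil}, apply the complex conjugate $\bar u$, and measure $\hat{\sy A}_2$. If the result agrees with that on $\sy A_2$, apply the teleportation correction to $\hat{\sy A}_1$ and output it. Otherwise output an orthogonal flag $\ket\perp$. Call the output $\hat{\sy Q}$.

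Averaging over Haar-random $u$ turns $\rho_{\sy A\hat{\sy A}}$ into the isotropic state $f\Omega+(1-f)\nu$ with the same fidelity to $\Omega$~\cite{hhh}. By Eq.~\eqref{eq:fid},
\begin{equation}
1\ge f\ge1-\theta'-(N^2-1)^{-1}-o(1),
\end{equation}
so $f>0$ for large $N_2$ and $n$. On $\Omega$, the test always passes and teleportation is perfect. On $\nu$, it passes with probability $1/N_2$. With Eq.~\eqref{eq:product}, the averaged state of $\hat{\sy Q}\sy F$ is therefore within $\xi+2/N_2$, in trace norm, of
\begin{equation}
f\rho_{\sy{QF}}+(1-f)\ket\perp\bra\perp\otimes\rho_{\sy F}.
\end{equation}
This state has mutual information $fI(\sy Q;\sy F)$. As $\dim\sy F$ is fixed, taking $N_2$ and then $m$ large enough ensures $I(\sy F;\hat{\sy Q})\ge fI(\sy Q;\sy F)-\epsilon$.

Since $u$ is independent of $\sy F$, data processing gives $\mathbb E_uI(\sy F;\sy{EY})\ge I(\sy F;\hat{\sy Q})$. Subtracting Eq.~\eqref{eq:record}, some $u$ achieves
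\begin{equation}
I(\sy F;\sy E|\sy Y)\ge fE_q-3\epsilon-o(1).
\end{equation}
The claim follows because $N_2$ may be arbitrarily large, $\epsilon$ arbitrarily small, and $\theta'$ arbitrarily close to $\theta$.
\end{proof}

\thmleak*
\begin{proof}
Proposition~\ref{prop:zero} covers $h_q=0$. If $h_q>0$, any fixed model satisfies Eq.~\eqref{eq:budget} with $\theta=0$, so Lemma~\ref{lem:converse} gives $\zeta(\mathcal M)\ge E_q$. Proposition~\ref{prop:delay} gives the matching upper bound as $k\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}
\label{app:construction}

\thmcost*
\begin{proof}
If the lower limit were smaller than claimed, there would be models with $\zeta_n(\mathcal M_n)\le\delta$ satisfying Eq.~\eqref{eq:budget} along a subsequence, for some $\theta<1-\delta/E_q$. This contradicts Lemma~\ref{lem:converse}.

For the upper bounds, we attach to the reference model a processor that acts only on its junk, leaving the outputs unchanged. Let the reference memory be $\sy M_0$, of dimension $D$. Let its junk have dimension $J$, padded so that $\log J\ge h_q+1$. Fix $w\in(0,1]$, $\epsilon\in(0,1/2)$ and integers $m$ and $k$. For large $n$, put
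\begin{equation}
\ell=\lceil n/2m\rceil,\quad b=\lceil\ell(h_q+\epsilon)\rceil,\quad s=b+\lceil\epsilon\ell\rceil.
\end{equation}

\emph{The cipher.} Call $\ell$ consecutive pieces of reference junk a chunk. The junk chain is ergodic with entropy rate $h_q$. Hence a chunk lies, with probability $1-o(1)$, in a fixed subspace of dimension $2^b$, which we identify with $b$ qubits.

Following Ref.~\cite{as}, choose $b$-qubit Pauli operators $\Gamma_z$, for $z\in\{0,1\}^s$, such that
\begin{equation}
\mathcal N(\cdot)=2^{-s}\sum_z\Gamma_z(\cdot)\Gamma_z^\dagger
\end{equation}
multiplies every non-identity Pauli operator by a number of modulus at most $\beta$, where $\beta^2=2^{1-s}\ln(2\cdot4^b)$. Such a list exists: for independent uniform $\Gamma_z$, each multiplier is an average of $2^s$ fair signs, so Hoeffding's inequality and a union bound apply. Note that $2^b\beta^2\to0$. Extend each $\Gamma_z$ by the identity outside the subspace.

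\emph{The model.} The processor holds a mode bit, a counter modulo $m\ell$, a buffer for $\ell\ge k$ pieces of junk, and $m$ key registers of $s$ qubits each.

In \emph{delay mode}, the keys are blank and the buffer delays the junk by $k$ timesteps. In \emph{cipher mode}, junk accumulates in the buffer. When the $j$th chunk is complete, the processor applies $\Gamma_z$ to it, controlled on the computational basis state $\ket z$ of key register $j\bmod m$. It then discards the chunk and applies a Hadamard gate to every qubit of that register. On other timesteps it discards only blanks.

After each timestep, with a small probability $\eta>0$, the entire processor is discarded and replaced. The new processor has a blank buffer and counter. With probability $w$ it is in cipher mode with maximally mixed keys, and otherwise it is in delay mode. All purifications of these random choices go into the junk, whose dimension does not depend on $\eta$.

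Resets are independent of the reference memory, which converges to its stationary state. Every initial state therefore converges to the same mixture of \emph{branches}, labelled by the mode and the geometrically distributed time since the last reset. Restricted to the support of this mixture, the model is primitive. In each cipher branch, the keys are maximally mixed and independent of the rest of the memory. This holds after a reset, and is preserved both by Hadamard gates and by controlled unitaries whose target is then traced out.

\emph{Memory cost.} The keys have entropy at most $1+wms$. Bounding all other registers by their dimensions,
\begin{equation}
\label{eq:memory}
S(\sigma_\pi)\le\frac{wn}{2}(h_q+2\epsilon)+\frac{n\log J}{2m}+O(\log n).
\end{equation}
For $w=1$, the same expression bounds the logarithm of the memory dimension.

\emph{Reduction to branches.} Suppressing resets during a window of $t\le n$ timesteps changes the state by $O(\sqrt{n\eta})$ in trace norm. By continuity, applied with the dimension of $\sy E$, we can choose $\eta=\eta(n)$ so that this changes $I(\sy F;\sy E|\sy Y)$ by at most $1/n$, for every $L$ and every measurement. We may thus ignore resets in the window.

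All branches give the same state of $\sy{FY}$. By concavity of $S(\sy F|\sy{EY})$, the quantity $I(\sy F;\sy E|\sy Y)$ is at most its average over branches. In a delay branch, $\sy E$ holds only blanks and junk produced before time $t-k$. The proof of Proposition~\ref{prop:delay} bounds its contribution by $E_q+a_\infty-a_k$.

\emph{Cipher branches.} The window contains $r\le2m$ chunk completions, so each key register is used at most twice. Regard a register as starting in $\ket z$, with $z$ uniform and independent of everything else. Its first use applies $\Gamma_z$ and leaves it in $2^{-s/2}\sum_{z'}(-1)^{z\cdot z'}\ket{z'}$. The register is not part of $\sy{FEY}$. Once it is traced out, its second use applies $\Gamma_{z'}$ with $z'$ uniform and independent of $z$. Up to blanks, $\sy E$ is therefore the image of the $r$ chunks under $\mathcal N^{\otimes r}$.

Project each chunk onto its $b$-qubit subspace and normalise. As $m$ is fixed, this changes the state by $o(1)$. Given any value of $\sy Y$, let $\omega$ be the state of the chunks and of $\sy M_0$ at time $t$. Expand it in Pauli operators on the chunks, $\omega=2^{-rb}\sum_\Gamma\omega_\Gamma\otimes\Gamma$. For any set $T$ of chunks,
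\begin{equation}
\sum_{\mathrm{supp}\,\Gamma\subseteq T}\|\omega_\Gamma\|_2^2=2^{b|T|}\,\Tr\,\omega_{\sy M_0T}^2\le2^{b|T|}.
\end{equation}
A Pauli operator that is non-trivial on exactly the chunks in $T$ is multiplied by a number of modulus at most $\beta^{|T|}$. Bounding the trace norm by the Hilbert-Schmidt norm in dimension $D2^{rb}$, we obtain
\begin{align}
\big\|(\mathrm{id}\otimes\mathcal N^{\otimes r})(\omega)&-\omega_{\sy M_0}\otimes\nu\big\|_1^2\le D\sum_{T\ne\emptyset}(2^b\beta^2)^{|T|}\nonumber\\
&\le D\big[(1+2^b\beta^2)^{2m}-1\big]\to0.
\end{align}
The future is generated from $\sy M_0$ alone, and $D$ is fixed. Hence $I(\sy F;\sy E|\sy Y)\le I(\sy M_0;\sy E|\sy Y)=o(1)$, uniformly in $t$, $L$, the measurement and the cipher branch.

\emph{Conclusion.} Combining the two modes,
\begin{equation}
\zeta_n\le(1-w)(E_q+a_\infty-a_k)+o(1).
\end{equation}
For any $w>1-\delta/E_q$, this is below $\delta$ once $k$ and then $n$ are large. Divide Eq.~\eqref{eq:memory} by $n$ and let $n\to\infty$. Then let $m\to\infty$, $\epsilon\to0$ and $w\downarrow1-\delta/E_q$. This gives the upper bound on $C_q(n,\delta)$. Taking $w=1$ instead gives the bound on $D_q(n,\delta)$.
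\end{proof}

\end{document}
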